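# On the Inference Cost of Robustness: A Tight Law for Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) stores $M$ classifiers and runs *one* of them, drawn at random, on each query. The aim is adversarial robustness at low inference cost. We determine, up to polylogarithmic factors, how much computation this can save and how many classifiers it takes. Consider $n$ labeled points in dimension $d$, an $\ell_p$ adversary with $p<\infty$, and a radius that is any fixed fraction, below one half, of the distance between classes. For members of size $s$ between $n$ and $nd$, the optimal worst-case adversarial risk is $\min\{1,nd/(Ms)\}$. Thus about $d$ members suffice for robustness, each about as small as a classifier that fits the data with *no* adversary. A deterministic classifier needs size $nd$, even if it routes its input among exponentially many experts. The $\ell_\infty$ adversary is different: a polynomial overhead remains for any number of members. Our upper bounds come from an explicit algorithm (CARE). Our lower bounds are unconditional and hold for all finite-precision feed-forward architectures.

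## 1 Introduction

Robustness to adversarial perturbations (Szegedy et al., 2013) requires large models. Madry et al. (2018) observed this empirically, and the *law of robustness* of Bubeck & Sellke (2021) offers an explanation. About $n$ parameters suffice to fit $n$ generic points in dimension $d$, but fitting them smoothly takes about $nd$.

Randomized ensembles (Pinot et al., 2020) might avoid paying for those parameters at inference, because only one member is executed. Dbouk & Shanbhag (2023) trained RECs with up to four members that nearly match deterministic ensembles while using a $1/M$ fraction of the operations. They asked when RECs are useful, what their limits are, and how to train them. Their theory takes the members as given and does not involve their size. It leaves open whether the saving continues for large $M$, and whether a better deterministic architecture would erase it.

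**Contributions.** We answer these questions in the setting of the law of robustness, where $n$ points must be classified robustly. For every $p<\infty$ we prove matching upper and lower bounds relating the adversarial risk $\eta$, the number of members $M$, and the member size $s$ (Theorem 1):
$$\eta\cdot M\cdot s\;\approx\;nd\qquad\text{for } n\lesssim s\lesssim nd .$$
The factor $d$ must be paid in memory, but it can be removed from inference. Deterministic routing cannot remove it without exponentially many execution paths (Theorem 2). Under $\ell_\infty$ attacks, randomization cannot remove the cost of robustness either (Theorem 3). Finally, we give an algorithm that attains the law on *every* separated dataset (Theorem 4). Table 1 summarizes the resulting costs.

*Table 1. Worst-case size needed for small constant adversarial risk on $n$ points, up to polylogarithmic factors. The distance between classes is at least $c$ times the attack radius.*

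| Adversary | Deterministic classifier | One REC member |
|---|---|---|
| none | $n$ | $n$ |
| $\ell_p$, $1\le p<\infty$, any $c>2$ | $nd$ | $n$ |
| $\ell_\infty$, $2<c\le4$ | $n\min\{n,d\}$ | $n\min\{n,d\}$ |
| $\ell_\infty$, any $c>2$, $d\ge n$ | $n^{1+\Theta(1/c)}$ | $n^{1+\Theta(1/c)}$ |

## 2 Background and Related Work

**Robustness and Model Size.** The law of Bubeck & Sellke (2021) concerns Lipschitz constants, and von Berg et al. (2026) give a version for discontinuous classifiers. Both bound the total size of one model. Our lower bound uses the same ingredients, concentration of measure and counting, but bounds the part of the model that is executed. Its step of isolating one region of the input space is related to cell sampling (Panigrahy et al., 2010).

**Randomized Defenses.** Dbouk & Shanbhag (2023) prove that members with sorted risks $\eta_1\le\dots\le\eta_M$ give an REC of risk at least $\min_k\eta_k/k$. Gnecco Heredia et al. (2023) show that every binary REC is matched by a thresholded vote of its members. That vote evaluates all the members, so it does not settle the computational question. Montasser (2026) and Hanneke & Shaeiri (2026) use bagging to obtain the optimal *sample* complexity of robustly learning VC classes. We know of no earlier tight trade-off between the risk, the number of members and the inference cost of an REC.

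**Sketching.** Our construction rests on a small randomized data structure for approximate nearest neighbors. Size nearly linear in $n$ is known for $\ell_2$ (Indyk & Wagner, 2018) and $\ell_1$ (Herold et al., 2025). For general $\ell_p$, the structure of Herold et al. is quadratic in $n$. Sketching each distance separately cannot give linear size, since for $p>2$ one distance takes $\Omega(d^{1-2/p})$ bits (Bar-Yossef et al., 2004). We obtain nearly linear size for every $p<\infty$. We combine coordinate sampling, which Herold et al. also use, with the random partitions of Calinescu et al. (2005), applied at all scales as in Mendel & Naor (2007). The principle that about $d$ independent copies of a randomized procedure handle all inputs at once is due to Adleman (1978) and Newman (1991).

## 3 Preliminaries & Problem Setup

**Notation.** Inputs have $d$ coordinates of $b$ bits each, so $\mathcal X=\{0,\dots,2^b-1\}^d$. There are $C\ge2$ labels. The perturbation set $\mathcal S$ contains $0$, and perturbed inputs must remain in $\mathcal X$. Given classifiers $f_1,\dots,f_M$ and a probability vector $\alpha$, the REC runs $f_i$ with probability $\alpha_i$. Its adversarial risk under a distribution $\mathcal D$ is
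$$\eta(\alpha)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\max_{z\in(x+\mathcal S)\cap\mathcal X}\ \sum_{i=1}^M\alpha_i\,\mathbb 1\{f_i(z)\ne y\}\Big].$$
The adversary has unlimited computation and knows everything except the member drawn. Deterministic classifiers, including deterministic ensembles, are the case $M=1$.

**Definition 1.** A classifier has *size* $s$ if it is computed by a Boolean circuit with at most $s$ two-input gates, the last of which give the bits of the label.

Size measures operations per inference. A feed-forward network that performs $W$ operations at $w$-bit precision has size $W\cdot\mathrm{poly}(w)$. Conversely, a circuit of size $s$ can be simulated on $\mathcal X$ by a ReLU network with $O(bs)$ nonzero weights.

Each gate has 16 possible types and two inputs, so there are at most $(4(s+bd))^{2s}$ circuits of size $s$. Put
$$\Lambda(s)=3s\ln\big(4(s+bd)\big).$$
Since $C\le2^s$, the quantity $e^{\Lambda(s)}$ bounds the number of choices of a circuit, a label and one further bit.

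**Definition 2.** Let $c>2$. An *$(n,c)$-task in $\ell_p$* consists of a distribution on at most $n$ labeled points, with at most $n$ labels, and a ball $\mathcal S=\{\delta:\|\delta\|_p\le\epsilon\}$ with $\epsilon>0$. Points with different labels must be at distance at least $c\epsilon$.

We write $\eta^*(M,s)$ for the worst case, over all such tasks on $\mathcal X$, of the least risk of an REC with $M$ members of size $s$. The condition $c>2$ is the natural one, since otherwise the balls around different classes may meet. With no adversary, a decision tree with $n$ leaves fits the data in size $O(n\log n)$.

We treat $p$ and $c$ as constants. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide constant powers of $b+\log_2(ndM)$. Where $M$ is unrestricted, they hide only powers of $b+\log_2(nd)$.

## 4 The Inference Cost of a Randomized Ensemble Classifier

This section states our bounds. All proofs are in Appendix A.

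### 4.1 A Ceiling on the Savings

We first record a consequence of Newman's sampling argument and the threshold construction of Gnecco Heredia et al. (2023).

**Proposition 1.** *Let $C=2$ and $\tau\in(0,1)$, and let $\mathcal D$ and $\mathcal S$ be arbitrary. If an REC with members of size $s$ has risk $\eta$, then some deterministic classifier of size $O(bds/\tau^2)$ has risk at most $\eta+\tau$.*

At a fixed tolerance, randomization therefore saves at most a factor $\tilde O(d)$.

### 4.2 Tight Fundamental Bounds

Our main result shows that this ceiling is reached, and describes the whole trade-off below it.

**Theorem 1.** *Fix $p\in[1,\infty)$ and $c>2$. There is a constant $a=a(p,c)$ such that the following holds with $\Gamma=(b+\log_2(ndM))^a$, for all $b,M\ge1$ and $2\le n\le e^{d/40}$.*

1. *If $s\le n/\Gamma$, then $\eta^*(M,s)\ge1/4$.*
2. *If $\Gamma n\le s\le nd/\Gamma$, then*
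$$\frac16\min\Big\{1,\frac{nd}{\Gamma Ms}\Big\}\ \le\ \eta^*(M,s)\ \le\ \frac{\Gamma nd}{Ms}.$$
3. *If $s\ge\Gamma nd$, then $\eta^*(M,s)=0$.*

*The upper bounds are attained by equiprobable sampling.*

**Interpretation.** For $M=1$, any risk below $1/6$ requires size $\tilde\Omega(nd)$. With $M=\tilde O(d/\eta)$ members, risk $\eta$ is attained at size $\tilde O(n)$. Up to polylogarithmic factors, robust inference then costs no more than non-robust inference.

**Compute versus Memory.** At a fixed target risk, the inference cost falls as $1/M$ while the total memory $Ms$ stays constant. Dbouk & Shanbhag (2023) reported this pattern for small $M$. Under $\ell_p$ attacks with $p<\infty$, it continues until $M$ is about $d$ and then stops.

**Generality.** The upper bound holds for every separated dataset, for any number of classes, and for radii arbitrarily close to half the distance between classes. The lower bound holds for generic data, and for a larger family of models, as we show next.

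**Definition 3.** A classifier has *size $s$ and $K$ paths* if $\mathcal X$ can be partitioned into at most $K$ regions with the following property. For each region, one circuit of size $s$ decides membership in the region and outputs the classifier's label on it.

For example, a mixture of experts that selects one of $E$ experts in each of $t$ layers has $E^t$ paths. Its size counts only the routers and the selected experts.

We call a distribution $\mu$ on $\mathcal X$ *$\kappa$-concentrated* if every $A\subseteq\mathcal X$ satisfies
$$\mu(A)\cdot\mu\{x:(x+\mathcal S)\cap A=\varnothing\}\le e^{-\kappa}.$$
The uniform distribution on $\{0,1\}^d$ has $\kappa=\rho^2d$ at $\ell_p$ radius $(\rho d)^{1/p}$ (Appendix A.4).

**Theorem 2.** *Let $x_1,\dots,x_n$ be independent draws from a $\kappa$-concentrated distribution. Fix $s$, $K$, and $\tau\in(0,1)$ with $\kappa\tau\ge3$, and set*
$$m=\Big\lfloor\min\Big\{\frac{\kappa\tau n}{8\Lambda(s)},\ \frac{\kappa}{2\ln(CK)}\Big\}\Big\rfloor .$$
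*With probability at least $1-e^{-\kappa\tau n/8}$, the following holds for every labeling of the points. Let $\mathcal D$ be uniform on the labeled points, and let $\eta_{\rm const}$ be the risk of the best constant classifier. Every REC with $M$ members, each of size $s$ and $K$ paths, satisfies*
$$\eta(\alpha)\ \ge\ (\eta_{\rm const}-\tau)\min\{1,m/M\}.$$

**Implications for Ensembles.** For members of constant risk, the bound $\min_k\eta_k/k$ has order $1/M$. It corresponds to an adversary who fools one member at a time. Theorem 2 shows that small members can be fooled about $nd/s$ at a time, however they are trained.

**Implications for Routing.** Take $M=1$. If $CK\le e^{\kappa/2}$ and $\Lambda(s)\le\kappa\tau n/8$, the classifier is within $\tau$ of a constant one in risk, or worse. So $e^{\Omega(d)}$ experts chosen as a function of the input give no saving, while $\tilde O(d)$ experts chosen at random save a factor $\tilde\Omega(d)$. The reason is that the adversary can steer a deterministic router.

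### 4.3 Special Case of the $\ell_\infty$ Adversary

The restriction $p<\infty$ in Theorem 1 is necessary for every value of $c$.

**Theorem 3.** *Fix $c>2$. Let $n\ge2$, $d\ge4$ and $b\ge b_0\log_2n$, for a suitable constant $b_0=b_0(c)$. Consider $(n,c)$-tasks in $\ell_\infty$.*

1. *Every task has a deterministic classifier of risk zero and size*
$$\tilde O\big(n\min\{d,\,n^{1/T}\}\big),\qquad T=\lceil(c-2)/4\rceil .$$
2. *If $c\le4$, there is a task on which every REC of risk below $1/8$ has a member of size $\tilde\Omega(n\min\{n,d\})$.*
3. *For every $c$, there is a task on which every REC of risk below $3/8$ has a member of size $\tilde\Omega\big(n\min\{n,d\}^{1/(4\lceil2c\rceil)}\big)$.*

*The lower bounds hold for any number of members.*

**Interpretation.** For $c\le4$ the first two bounds match, so randomization does not improve the worst case. For larger $c$ it cannot remove a polynomial overhead. Together with Theorem 1, this shows that members of size $\tilde O(n)$ suffice for all tasks *if and only if* $p<\infty$.

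These are worst-case statements. On particular distributions, the ceiling of Proposition 1 is reached under $\ell_\infty$ attacks as well.

**Proposition 2.** *Let $b=3$ and $n\ge d\ge4\lceil\log_2(4n)\rceil$. There is a distribution with binary labels such that, at $\ell_\infty$ radius $1$, an REC with members of size $\tilde O(n)$ has risk at most $0.01$, while every deterministic classifier of risk at most $1/8$ has size $\tilde\Omega(nd)$.*

Here $n$ is a size parameter, and the support of the distribution is much larger than $n$. We conclude that the largest saving from randomization on binary tasks is $\tilde\Theta(d)$ for every $p\in[1,\infty]$.

## 5 An Algorithm for Constructing Robust Randomized Ensembles

We now describe CARE (**C**hained **A**nchors for **R**andomized **E**nsembles), which attains the upper bounds of Theorem 1. Let $V$ be the set of data points. Write $\|\cdot\|$ for the $\ell_p$ norm, and put $D_v=\|z-v\|^p$ for an input $z$.

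For $p>2$, no small sketch can estimate $D_v$. A *difference* $D_u-D_v$ is easier, because it involves only the coordinates on which $u$ and $v$ differ. We draw a coordinate $j$ with probability $\pi_j$ and use the unbiased estimate $X$, where
$$\pi_j=\frac{|u_j-v_j|^p}{\|u-v\|^p},\qquad X=\frac{|z_j-u_j|^p-|z_j-v_j|^p}{\pi_j}.\tag{1}$$

Storing an estimator for every pair would cost $n^2$. Instead, CARE joins each point to a common root through a short chain of anchors. The chains of nearby points merge early, so the errors on their long links cancel exactly.

**Algorithm 1: CARE**

*Input:* labeled points $V$, accuracy $\gamma\in(0,1]$, integers $M$ and $k$.

*Parameters:* $L=b+\lceil\log_2d\rceil$, $\ \zeta=400L(1+\ln n)$, $\ \theta=\gamma/(2(48\zeta)^p)$, $\ \beta=1/(200nL)$.

A *sketch* is drawn as follows.

1. Order $V$ uniformly at random, and set $a_0(v)=v$. For $\ell=1,\dots,L$, draw $R_\ell$ uniformly from $[2^\ell,2^{\ell+1}]$. Let $a_\ell(v)$ be the first point of $V$ within distance $R_\ell$ of $v$.
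2. For each ordered pair $(u,v)$ of distinct points that occur as consecutive anchors, draw one estimator $E_{uv}$. It is a median of averages of (1), with the sample sizes of Lemma 1. All chains that contain the pair share this estimator. Set $E_{uu}=0$.
3. On input $z$, the sketch selects a point $v$ that minimizes
$$\Phi(v)=\sum_{\ell=0}^{L-1}E_{a_\ell(v),\,a_{\ell+1}(v)}(z),$$
and outputs its label.

A *member* takes the bitwise majority of the labels given by $k$ independent sketches.

*Output:* $M$ independent members, sampled with equal probability.

**Theorem 4.** *There is an $s_0=n\big((b+\log_2(nd))/\gamma\big)^{O(p^2)}$ such that every member produced by CARE has size at most $ks_0$. Moreover:*

1. *For every fixed $z\in\mathcal X$, with probability at least $0.99$ a sketch selects a point $v$ with $\|z-v\|\le(1+\gamma)\min_{u\in V}\|z-u\|$.*
2. *On an $(n,c)$-task, take $\gamma<c-2$ and $k\ge\max\{1,\log_2M\}$. With probability at least $1-(4/5)^{bd}$, no admissible perturbation of any data point fools more than $\lfloor bd/k\rfloor$ members. In that case $\eta\le\lfloor bd/k\rfloor/M$.*

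The second guarantee covers all perturbations at once, so the members can be made public. CARE needs no attack oracle and no search over sampling probabilities.

## 6 Discussion

Against $\ell_p$ adversaries with $p<\infty$, the $nd$ parameters required by the law of robustness must be stored, but only about $n$ of them need to be used on each query. Random selection achieves this saving, and the trade-off $\eta Ms\approx nd$ is optimal. Against $\ell_\infty$ adversaries, the benefit depends on the distribution.

Our bounds are tight only up to polylogarithmic factors, whose exponent grows with $p$, and we make no claim about the practical performance of CARE. The lower bounds assume finite precision. They do not cover deterministic programs with more than $e^{O(\kappa)}$ execution paths. The exact $\ell_\infty$ exponent for $c>4$ is also left open.

## A Omitted Proofs and Derivations

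### A.1 Proof of Proposition 1

Take the labels to be $0$ and $1$. Draw $N=\lceil bd/\tau^2\rceil$ members independently from $\alpha$, and let $g(z)$ be the number that output $1$ at $z$. By Hoeffding's inequality, $g(z)/N$ differs by more than $\tau$ from the REC's probability of outputting $1$ with probability at most $2e^{-2bd}$. Since $2^{bd+1}e^{-2bd}<1$, some draw is accurate at every $z$. Its equiprobable REC has risk at most $\eta+\tau$.

For $t\in\{1,\dots,N\}$ let $h_t=\mathbb 1\{g\ge t\}$. At a point with label $1$, the adversarial loss of $h_t$ is $\mathbb 1\{\min_zg(z)<t\}$, where $z$ ranges over the perturbed inputs. Its average over $t$ is $1-\min_zg(z)/N$. At a point with label $0$, the average is $\max_zg(z)/N$. These are the losses of the equiprobable REC, so some $h_t$ has risk at most $\eta+\tau$. Its size is $Ns+O(N)$. ∎

### A.2 Proof of Theorem 2

Assume $m\ge1$ and $\eta_{\rm const}>\tau$, since otherwise there is nothing to prove.

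Call a set *basic* if it consists of the inputs on which a circuit of size $s$ outputs a specified label and, if the circuit has a membership bit, reports membership. There are at most $e^{\Lambda(s)}$ basic sets. Let $\mathcal A$ be the family of intersections of $m$ basic sets that have $\mu$-measure at least $e^{-\kappa/2}$. This family does not depend on the sample, and
$$|\mathcal A|\le e^{m\Lambda(s)}\le e^{\kappa\tau n/8}.$$

Fix $A\in\mathcal A$. By concentration, a random point cannot be perturbed into $A$ with probability at most $e^{-\kappa/2}$. The probability that this happens to at least $\tau n$ sample points is at most
$$2^ne^{-\kappa\tau n/2}\le e^{-\kappa\tau n/4},$$
because $\kappa\tau\ge3$. Hence, with probability at least $1-e^{-\kappa\tau n/8}$, every $A\in\mathcal A$ can be reached from all but at most $\tau n$ sample points. We work on this event.

Take any labeling and any REC as in the theorem. Select the $m'=\min\{m,M\}$ members of largest weight. Their total weight is at least $\min\{1,m/M\}$. Partition $\mathcal X$ according to the region and the output of each selected member. There are at most $(CK)^m\le e^{\kappa/2}$ parts, so some part $A$ has measure at least $e^{-\kappa/2}$. Repeating a basic set if $m'<m$, we see that $A\in\mathcal A$.

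The adversary moves every point that can reach $A$ into $A$. Each selected member is constant on $A$, and at least $\eta_{\rm const}n$ points have a label different from that constant. Each selected member is therefore wrong on at least $(\eta_{\rm const}-\tau)n$ of the perturbed points. Summing with the weights $\alpha_i$ proves the bound. ∎

### A.3 Proof of Theorem 4

#### A.3.1 Useful Lemmas

We use the inequality of von Bahr & Esseen (1965): if $Y_1,\dots,Y_N$ are independent with mean zero and $1\le q\le2$, then $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$.

**Lemma 1.** *Let $u\ne v$ be points of $\mathcal X$, and let $P=\max\{2,p\}$. Let $E_{uv}$ be the median of $2\lceil4\ln(1/\beta)\rceil+1$ independent averages. Each average uses $N=\lceil(64p/\theta)^P\rceil$ independent copies of (1), and each copy is evaluated to within $\theta/2$. For every $z\in\mathcal X$, with probability at least $1-\beta$,*
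$$|E_{uv}(z)-(D_u-D_v)|\le\theta\,\|u-v\|\,\max\{\|z-u\|,\|z-v\|\}^{p-1}.\tag{2}$$

*Proof.* Write the right side of (2) as $\theta G$. Distinct points of $\mathcal X$ are at distance at least $1$, so $G\ge1$. Coordinates with $\pi_j=0$ contribute nothing to $D_u-D_v$, so $\mathbb EX=D_u-D_v$.

Let $r_j=\max\{|z_j-u_j|,|z_j-v_j|\}$. By the mean value theorem, the numerator of $X$ is at most $p|u_j-v_j|\,r_j^{p-1}$ in absolute value.

For $p>1$, let $p'=p/(p-1)$. Then $p(p'-1)=p'$ and $(p-1)p'=p$, so
$$\mathbb E|X|^{p'}\le p^{p'}\sum_{j:\pi_j>0}\pi_j^{1-p'}|u_j-v_j|^{p'}r_j^{p}\le\big(p\|u-v\|\big)^{p'}\sum_jr_j^p .$$
Since $\sum_jr_j^p\le D_u+D_v$, we obtain $\|X\|_{L^{p'}}\le2pG$. For $p=1$ we have $|X|\le G$ directly. In both cases $\|X\|_{L^q}\le2pG$ for $q=P/(P-1)\in(1,2]$.

By the von Bahr–Esseen inequality, an exact average $\bar X$ of $N$ copies satisfies
$$\|\bar X-\mathbb EX\|_{L^q}\le2N^{-1/P}\cdot2\|X\|_{L^q}\le8pN^{-1/P}G\le\theta G/8 .$$
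By Markov's inequality, its error exceeds $\theta G/2$ with probability at most $1/4$. Rounding adds at most $\theta/2\le\theta G/2$. By Hoeffding's inequality, the probability that at least half of the averages have error above $\theta G$ is at most $\beta$. ∎

The next lemma is the argument of Calinescu et al. (2005), which we include for completeness.

**Lemma 2.** *Fix $x\in V$. With probability at least $1-1/200$, for every $\ell\in\{1,\dots,L\}$ and every $v\in V$ with $\|v-x\|\le2^\ell/\zeta$, we have $a_\ell(v)=a_\ell(x)$.*

*Proof.* Fix $\ell$ and put $t=2^\ell/\zeta$. Let $w$ be the first point in the random order with $\|w-x\|\le R_\ell+t$. Suppose that $\|w-x\|\le R_\ell-t$. Then every $v$ within $t$ of $x$ is within $R_\ell$ of $w$, and is farther than $R_\ell$ from all earlier points. So $a_\ell(v)=w$ for all such $v$, including $x$.

Sort $V$ by distance from $x$ as $w_1,w_2,\dots$. A failure at level $\ell$ requires an index $j$ such that $R_\ell$ is within $t$ of $\|w_j-x\|$, and $w_j$ precedes $w_1,\dots,w_{j-1}$ in the random order. These two events are independent, with probabilities at most $2/\zeta$ and $1/j$. Summing over $j$ and $\ell$ gives at most $2L(1+\ln n)/\zeta=1/200$. ∎

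#### A.3.2 Main Proof

**Size.** A sketch has at most $nL$ estimators, each with $O(N\log(nL))$ terms, where $N=(\zeta/\gamma)^{O(p^2)}$. A term reads one coordinate of $z$ and evaluates (1) with hard-wired constants. This takes a number of gates polynomial in $pb+\log d+\log(1/\theta)$. The averages, medians, chain sums and final minimum add only polylogarithmic factors. The majority vote costs $O(k\log C)$ gates. This gives the stated $s_0$.

**Part 1.** Fix $z$, and let $x$ be a nearest point of $V$. The estimators are drawn after the anchors. By Lemmas 1 and 2, with probability at least $0.99$ the conclusion of Lemma 2 holds at $x$ and every estimator satisfies (2). We work on this event.

The diameter of $\mathcal X$ is at most $2^L$, so all chains end at the same point. With exact estimators, telescoping would give $\Phi(v)-\Phi(x)=D_v-D_x$.

Take $v\ne x$ and put $r=\|z-v\|$. Then $1\le\|v-x\|\le2r$. Let
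$$\ell_0=\min\big\{L,\ \lceil\log_2(\zeta\|v-x\|)\rceil\big\},\qquad\text{so that}\qquad2^{\ell_0}\le4\zeta r .$$
The chains of $v$ and $x$ agree at all levels $\ell\ge\ell_0$. They share their estimators there, so those terms cancel in $\Phi(v)-\Phi(x)$.

It remains to bound the errors below level $\ell_0$. An anchor at level $\ell$ is within $2^{\ell+1}$ of the start of its chain, so a link from level $\ell$ to level $\ell+1$ has length at most $6\cdot2^\ell$. The remaining links of the two chains thus have total length at most $12\cdot2^{\ell_0}\le48\zeta r$. Their endpoints are within $r+2^{\ell_0+1}\le9\zeta r$ of $z$. By (2),
$$\big|\Phi(v)-\Phi(x)-(D_v-D_x)\big|\le\theta\cdot48\zeta r\,(9\zeta r)^{p-1}\le\frac\gamma2D_v .$$
If $v$ minimizes $\Phi$, it follows that $(1-\gamma/2)D_v\le D_x$. Hence $D_v\le(1+\gamma)D_x$, which proves Part 1.

**Part 2.** Let $z$ be within $\epsilon$ of a data point $x$. Since $c>2$, the label of $x$ is determined by $z$. A successful sketch selects a point within $(2+\gamma)\epsilon<c\epsilon$ of $x$, and such a point has the same label.

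A member errs at $z$ only if at least half of its sketches fail. This has probability at most $2^k(0.01)^{k/2}=5^{-k}$. Let $t=\lfloor bd/k\rfloor+1$. Since $M\le2^k$, the probability that at least $t$ members err at $z$ is at most
$$M^t5^{-kt}\le(2/5)^{kt}\le(2/5)^{bd}.$$
A union bound over the $2^{bd}$ inputs completes the proof. ∎

### A.4 Proof of Theorem 1

**Upper bounds.** Apply Theorem 4 with $\gamma=\min\{1,(c-2)/2\}$ and $k=\lfloor s/s_0\rfloor$. If $a$ is large enough, then $s\ge\Gamma n$ implies $k\ge\max\{1,\log_2M\}$. The risk is then at most $2bds_0/(Ms)\le\Gamma nd/(Ms)$. If $s\ge\Gamma nd$, then also $k>bd$, and the risk is zero.

**Lower bounds.** Let $\mu$ be uniform on $\{0,1\}^d$. Set $\rho=1/(3c^p)$ and $\epsilon=(\rho d)^{1/p}$, so that the adversary can flip up to $\rho d$ coordinates.

We first check concentration. Only $A\cap\{0,1\}^d$ carries measure, so it suffices to consider nonempty $A\subseteq\{0,1\}^d$. Let $H$ be the Hamming distance from a random point to $A$, and let $\bar H=\mathbb EH$. The bounded differences inequality gives
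$$\mu(A)\le e^{-2\bar H^2/d},\qquad\mathbb P\{H>\rho d\}\le e^{-2(\rho d-\bar H)_+^2/d}.$$
The product is at most $e^{-\rho^2d}$. So $\mu$ is $\kappa$-concentrated with $\kappa=\rho^2d$.

Draw $n$ points from $\mu$. By Hoeffding's inequality, all pairs are at Hamming distance at least $d/3$, except with probability at most $\frac12n^2e^{-d/18}<\frac12$. When this holds, every labeling gives an $(n,c)$-task.

For Part 1, fix such a set of points and draw binary labels at random. A fixed circuit errs on fewer than $n/4$ points with probability at most $e^{-n/8}$. For $s\le n/\Gamma$ we have $\Lambda(s)\le n/16$. Hence there is a labeling on which every circuit of size $s$ has clean error at least $1/4$. The same bound holds for every REC of such circuits.

For Part 2, apply Theorem 2 with $C=2$, $K=1$ and $\tau=1/6$. The range of $s$ is nonempty only if $d\ge\Gamma^2$, so $\kappa\tau\ge3$ for large $a$. The theorem fails with probability at most $e^{-3n/8}<\frac12$. Some sample is therefore separated and satisfies its conclusion. Label this sample as evenly as possible, so that $\eta_{\rm const}\ge1/3$.

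For large $a$ and $n\le s\le nd/\Gamma$, both terms in the definition of $m$ are at least $2nd/(\Gamma s)\ge2$. Thus $m\ge nd/(\Gamma s)$, and the bound follows. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Proof of Part 1

Say that coordinate $j$ *splits* $v$ and $w$ if $|v_j-w_j|>2\epsilon$. By the choice of $T$, points with different labels are at distance greater than $(4T-2)\epsilon$. Put $m=\lfloor n^{1/T}\rfloor+1$ and $q=T^2m$.

**Lemma 3.** *Every nonempty subset $V'$ of the data contains a point $v$ that is split from all differently labeled points of $V'$ by a set of at most $q\ln n+1$ coordinates.*

*Proof.* For each $v\in V'$, start with the differently labeled points of $V'$. While some coordinate splits $v$ from more than a $1/q$ fraction of those remaining, choose that coordinate and delete the points it splits. If the set becomes empty for some $v$, this takes at most $q\ln n+1$ steps, and we are done.

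Otherwise each $v$ is left with a nonempty set $W_v$, and every coordinate splits $v$ from at most a $1/q$ fraction of $W_v$. Consider the random walk that moves from $v$ to a uniform point of $W_v$. Let $\mu_v^t$ be its law after $t$ steps from $v$. We use two facts.

- **(a)** For each coordinate $j$, a point drawn from $\mu_w^t$ is within $2\epsilon t$ of $w$ on coordinate $j$, except with probability at most $t/q$. This is a union bound over the steps.
- **(b)** For each $w\in W_v$, at most a $1/q$ fraction of $W_v$ is within distance $(4T-4)\epsilon$ of $w$. Indeed, a coordinate with $|v_j-w_j|>(4T-2)\epsilon$ splits $v$ from all such points.

Let $\sigma_t=(m-1)t(t+1)/(2q)$. We claim that for $0\le t\le T$, every $v$ and every $A\subseteq V'$,
$$\mu_v^t(A)>\sigma_t\quad\Longrightarrow\quad|A|\ge m^t .$$

This is clear for $t=0$. Assume it for some $t\le T-1$, and let $\mu_v^{t+1}(A)>\sigma_{t+1}$. Since $\sigma_{t+1}=\sigma_t+(m-1)t/q+(m-1)/q$, more than an $(m-1)/q$ fraction of the points $w\in W_v$ satisfy
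$$\mu_w^t(A)>\sigma_t+(m-1)t/q .$$
By (b), we can greedily choose $m$ such points $w^1,\dots,w^m$ at pairwise distance greater than $(4T-4)\epsilon\ge4\epsilon t$. For each pair, fix a coordinate that attains its distance.

Let $A_i$ consist of the points of $A$ that are within $2\epsilon t$ of $w^i$ on all the fixed coordinates involving $w^i$. There are at most $m-1$ such coordinates. The sets $A_i$ are disjoint, and (a) gives $\mu^t_{w^i}(A_i)>\sigma_t$. By induction, $|A|\ge m^{t+1}$, which proves the claim.

Finally, $\sigma_T<1$. Taking $A=V'$ gives $n\ge m^T>n$, a contradiction. ∎

We now build a decision list. Apply Lemma 3 to the remaining data to obtain a point $v$ and a set $J$ of coordinates. Append the rule "if $|z_j-v_j|\le\epsilon$ for all $j\in J$, output the label of $v$". Remove $v$ and repeat.

Let $z$ be within $\epsilon$ of a data point $w$. The rule of $w$ fires on $z$. If the rule of an earlier point $v$ fires, then none of its coordinates splits $v$ and $w$, so $v$ has the label of $w$. The list therefore has risk zero. Each rule tests at most $\min\{d,q\ln n+1\}$ coordinates, which gives the stated size. ∎

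#### A.5.2 Proof of Part 2

Let $\epsilon=1$, $q=\lfloor\min\{n,d-1\}/2\rfloor$ and $B=\lfloor n/(2q)\rfloor$. We use $B$ groups, each with $q$ points of label $0$ and $q$ points of label $1$. One coordinate is a tag, equal to $4g$ in group $g$. Within each group, the points are indexed by $2q$ further coordinates. Unused coordinates are zero.

For each pair of oppositely labeled points in a group, choose one of the two at random as the *owner* of the pair. Point $v$ has value $4$ on its own coordinate, value $2$ on coordinate $w$ if it owns $\{v,w\}$, and value $0$ on the other indexed coordinates. If $v$ owns $\{v,w\}$, then the two points differ by $4$ on coordinate $v$. So the uniform distribution on these points is an $(n,c)$-task.

For each pair $\{v,w\}$, form the input with the group's tag, value $3$ on coordinates $v$ and $w$, and value $1$ on the other indexed coordinates. This input is within distance $1$ of the owner, and does not depend on the choice of owners. We thus have $Bq^2$ fixed, distinct inputs whose required labels are independent fair bits.

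Suppose $\Lambda(s)\le Bq^2/16$. As in Appendix A.4, there is a choice of owners for which every circuit of size $s$ errs on at least a quarter of these inputs. For any REC of such circuits, the error probabilities on these inputs then sum to at least $Bq^2/4$. Each point owns at most $q$ pairs, so the adversarial losses of the $2Bq$ points sum to at least $Bq/4$. The risk is at least $1/8$. Finally, $Bq^2=\Omega(n\min\{n,d\})$. ∎

#### A.5.3 Proof of Part 3

Let $\epsilon=2$, $h=\lceil2c\rceil$ and $N=\lfloor\min\{n,\sqrt d\}\rfloor$. The deletion method of Erdős (1959) gives a graph on $N$ vertices with $\Omega(N^{1+1/(2h)})$ edges and no cycle of length at most $2h$. Keep a bipartite subgraph $G$ with at least half of the edges, and remove isolated vertices. It has $e\le N^2/4\le d-1$ edges. Label its two sides $0$ and $1$, and write edge $j$ as $(v_j,w_j)$, where $v_j$ has label $0$.

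**The task.** For each edge $j$ and vertex $w$, define
$$\phi_j(w)=\min\{h,\ \mathrm{dist}_{G-j}(v_j,w)\}.$$
Then $\phi_j(v_j)=0$ and $\phi_j(w_j)=h$, and $\phi_j$ changes by at most $1$ along every other edge.

Any vertex $v$ of label $0$ and any vertex $w$ of label $1$ differ by $h$ in some $\phi_j$. If $\mathrm{dist}_G(v,w)\ge h$, take any edge $j$ at $v$. Otherwise take the first edge $j$ of a shortest path from $v$ to $w$. A path of length less than $h$ that avoids $j$ would create a cycle of length less than $2h$.

Take $B=\lfloor n/N\rfloor$ copies of $G$. Let $U$ be the set of pairs $(g,j)$ of a copy and an edge, and put $R=64h^2$. For each $u\in U$, draw an independent shift $\omega_u$ uniformly from $\{0,\dots,R-1\}$. Vertex $w$ of copy $g$ becomes the point whose coordinate $j$ is $\omega_{g,j}+\phi_j(w)$, with one further tag coordinate equal to $hg$. Unused coordinates are zero.

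The data distribution picks $u=(g,j)\in U$ and a label $y\in\{0,1\}$ uniformly, and returns the endpoint of edge $j$ in copy $g$ with that label. For every $\omega$ this is an $(n,c)$-task, and
$$|U|=Be=\Omega\big(n\min\{n,d\}^{1/(4h)}\big).$$

**The attack.** Draw independent fair bits $\xi_u$, and put $Z_u=\omega_u+\xi_u$. Given $u=(g,j)$ and $y$, the adversary keeps the tag. It sets coordinate $j$ to $\omega_u+yh$, and every other edge coordinate $j'$ to $Z_{g,j'}+\phi_{j'}(v_j)$. This input is within distance $2$ of the data point.

**The information bound.** We follow the method of Bar-Yossef et al. (2004). Suppose $\Lambda(s)\le|U|/R$. For each $\omega$, fix an REC of least risk among those with members of size $s$. Let $F$ be a member drawn from it, independently of $\xi$. The entropy of $F$ is at most $\Lambda(s)$.

Given $Z$, the bits $\xi_u$ are independent. Therefore $\sum_uI(\xi_u;F\mid Z)\le\Lambda(s)$. Also $I(\xi_u;Z)=(\ln2)/R$, because $Z_u$ reveals $\xi_u$ when $Z_u\in\{0,R\}$ and is uninformative otherwise. The average of $I(\xi_u;F,Z)$ over $u$ is thus at most $2/R$.

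Let $P_{u,t}$ be the law of the triple $\big(F,\ (Z_{u'})_{u'\ne u},\ \omega_u+t\big)$. Let $\Delta_u$ be the total variation distance between $P_{u,0}$ and $P_{u,1}$. These two laws are the conditional laws of $(F,Z)$ given $\xi_u$. Pinsker's inequality gives $I(\xi_u;F,Z)\ge\Delta_u^2/2$. So the average of $\Delta_u$ is at most $\sqrt{4/R}=1/(4h)$.

Adding $t$ to the last entry of the triple is a bijection. Hence $P_{u,t}$ and $P_{u,t+1}$ are also at distance $\Delta_u$, and $P_{u,0}$ and $P_{u,h}$ are at distance at most $h\Delta_u$.

For fixed $u$, the prediction on the attacked input is a function of the triple, whose law is $P_{u,yh}$. The prediction is therefore wrong with probability at least $(1-h\Delta_u)/2$. Averaging over $u$ gives an error of at least $3/8$. Thus for some $\omega$, every REC with members of size $s$ has risk at least $3/8$. ∎

### A.6 Proof of Proposition 2

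Let $h=\lceil\log_2(4n)\rceil$, and draw $u^1,\dots,u^n$ uniformly from $\{0,1\}^d$. By a *subcube* we mean a subset of $\{0,1\}^d$ obtained by fixing $h$ coordinates. Call a subcube *free* if it contains no $u^i$. At least a $1-n2^{-h}\ge3/4$ fraction of all subcubes are free.

With probability $1/2$, the distribution returns $4u^i$ with label $1$, for a uniform $i$. Otherwise it returns a uniform free subcube with label $0$. A subcube is encoded by $0$ or $4$ on its fixed coordinates and by $2$ on the others.

**Randomized ensemble.** We use a standard approximate membership test (Carter et al., 1978). A member rounds its input $z$ to the vector $(\mathbb 1\{z_j\ge2\})_j$. It applies a random linear map over $\mathbb F_2$ with $\lceil\log_2(100n)\rceil$ output bits. It outputs $1$ exactly when the result equals the image of some $u^i$. Its size is $O((n+d)\log n)$.

Every perturbation of $4u^i$ rounds to $u^i$ and is accepted. Every perturbation of a free subcube rounds to a point of that subcube, and is accepted with probability at most $0.01$.

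**Deterministic classifiers.** For a classifier $f$, let $A_f=\{u\in\{0,1\}^d:f(\mathbf 1+2u)=1\}$. The input $\mathbf 1+2u$ is within distance $1$ of $4u$, and of the encoding of every subcube that contains $u$. If $f$ has risk at most $1/8$, then $A_f$ contains $u^i$ for at least $3n/4$ indices $i$. It also misses at least three quarters of the free subcubes, and hence at least half of all subcubes.

Let $J$ be a uniform set of $h$ coordinates, and let $A_f|_J$ be the projection of $A_f$ onto $J$. The last property says that $\mathbb E\,\big|A_f|_J\big|\le2^{h-1}$. Shearer's inequality (Chung et al., 1986) and Jensen's inequality give
$$\log_2|A_f|\le\frac dh\,\mathbb E\log_2\big|A_f|_J\big|\le d-\frac dh .$$
A fixed set of this size contains at least $3n/4$ of the random points with probability at most $2^{n-3nd/(4h)}\le2^{-nd/(2h)}$, since $d\ge4h$.

Take the largest $s$ with $e^{\Lambda(s)}<2^{nd/(2h)}$, or $s=0$ if there is none. By a union bound, for some choice of the points no circuit of size $s$ has risk at most $1/8$. Since $s+1=\tilde\Omega(nd)$, the proposition follows. ∎
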